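\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage[skip=4pt plus 1pt]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cw}{cw}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Gmax}{\Gamma_{\max}}

\title{Faster but still torpid: group averaging for the low-temperature Ising model on even tori of dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

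\begin{document}
\maketitle

\begin{abstract}
Let $P_\beta$ be lazy single-site Metropolis dynamics for the zero-field Ising ferromagnet on $(\mathbb Z/n\mathbb Z)^d$, $d\ge3$. For fixed $\beta>\beta_c$ its mixing time is known to be $\exp\{\Theta(n^{d-1})\}$. We prove that, for every fixed $\beta>\beta_c$, averaging over global spin reversal lowers the worst-case mixing time to at most $\exp\{n^{d-2+1/d+o(1)}\}$. We also prove that, for sufficiently large fixed $\beta$ and large even $n$, it remains at least $\exp\{c\beta n^{d-2}\}$, even after averaging over all lattice symmetries as well. These two exponents of $n$ differ by $1/d$, and we do not close that gap. For fixed large $n$ and $\beta\to\infty$, the logarithm of the averaged mixing time has exact order $\beta n^{d-2}$. The upper bound comes from translating a configuration behind a moving front and applying Harris' correlation inequality. The lower bound uses reflection positivity.
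\end{abstract}

\section{Introduction and main results}\label{sec:intro}

We ask how much group averaging can accelerate the low-temperature Ising model on a lattice of dimension $d\ge3$. At every temperature below the critical one, averaging over spin reversal removes all bottlenecks of surface order. At low enough temperature on even tori, a bottleneck of one dimension less survives, and no lattice symmetry removes it.

Orbital and group-averaged chains were introduced in \cite{Niepert,ChoiWang}. Choi \cite{Choi} showed that spin reversal turns exponential mixing into polynomial mixing on a weakly interacting Ising star. Similar conclusions hold for the Curie--Weiss model \cite{LLP,DLP} and, by work of Bandeira, Chen and R\"odder \cite{BCR}, for several other mean-field models. On a lattice, both phases can be present at once, and one must control the interfaces between them. For planar boxes with free boundary at large $\beta$, Marcelli and Martinelli \cite{MM} proved that the gap on even functions is much larger than the full gap. Recent planar results treat biased initial states \cite{GSly} and plus boundary conditions \cite{GG}. In $d\ge3$, Gheissari and Sinclair \cite{GS} proved quasi-polynomial mixing from a random ground state. They expected exponentially slow mixing within a phase from a striped start \cite[Remark 1.3]{GS}, because of interface rigidity \cite{Dobrushin} and by analogy with the solid-on-solid model \cite{CLMST}. For the worst-case averaged chain in $d\ge3$, we know of no earlier superpolynomial lower bound, and of no upper bound better than the general cutwidth bound $\exp\{Cn^{d-1}\}$ \cite{BKMP}.

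Precisely, let $\T=(\mathbb Z/n\mathbb Z)^d$ and $N=n^d$. An edge of $\T$ is \emph{broken} in $\sigma\in\{-1,+1\}^\T$ if its endpoints have different spins, and $b(\sigma)$ is the number of broken edges. Writing $\sigma^x$ for $\sigma$ with the spin at $x$ reversed, set
\[
 \pi(\sigma)=\frac{e^{-2\beta b(\sigma)}}{\mathcal Z_\beta},\qquad
 P_\beta(\sigma,\sigma^x)=\frac1{2N}\min\Big\{1,\frac{\pi(\sigma^x)}{\pi(\sigma)}\Big\},
\]
with the remaining mass of $P_\beta$ on the diagonal. Let $\beta_c$ be the critical inverse temperature of $\mathbb Z^d$.

Let $\Gamma_0$ be the group generated by $\sigma\mapsto-\sigma$. Let $\Gmax$ be generated by $\Gamma_0$, the translations, and the reflections and permutations of coordinates, so that $|\Gmax|\le2^{d+1}d!\,N$. For a group $\Gamma_0\subseteq\Gamma\subseteq\Gmax$, the Gibbs kernel $G_\Gamma$ applies a uniformly chosen element of $\Gamma$. We write $\tmix(T)$ for the worst-case total-variation mixing time of a kernel $T$ at tolerance $1/4$, and $\gap(T)=1-\lambda_2(T)$.

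\begin{theorem}\label{thm:main}
Let $d\ge3$ and $\Gamma_0\subseteq\Gamma\subseteq\Gmax$, and let $T$ be either $G_\Gamma P_\beta G_\Gamma$ or $\frac12(P_\beta+G_\Gamma)$. There are positive constants $\beta_0,c_0,C_0$, depending only on $d$, such that the following hold.
\begin{enumerate}
\item For every $\beta\ge\beta_0$ and all even $n\ge n_0(d,\beta)$,
\begin{equation}\label{eq:slow}
 \tmix(T)\ge\exp\{c_0\beta n^{d-2}\}.
\end{equation}
\item For every $\beta>\beta_c$ there is $C=C(d,\beta)$ such that, for all $n\ge n_0(d,\beta)$,
\begin{equation}\label{eq:fast}
 \tmix(T)\le\exp\big\{Cn^{d-2+1/d}(\log n)^{2d+1}\big\}.
\end{equation}
\item For every fixed $n\ge n_1(d)$,
\begin{equation}\label{eq:zero}
 c_0n^{d-2}\le\liminf_{\beta\to\infty}\frac{\log\tmix(T)}\beta
 \le\limsup_{\beta\to\infty}\frac{\log\tmix(T)}\beta\le C_0n^{d-2}.
\end{equation}
\end{enumerate}
\end{theorem}

By comparison, $\log\tmix(P_\beta)$ is of order $n^{d-1}$ for every $\beta>\beta_c$ \cite{Pisztora,Bodineau}; see \cite[Section 1]{GS}. Thus, for $d=3$, large fixed $\beta$ and even $n$, averaging changes the logarithm of the mixing time from order $n^2$ to between order $n$ and $n^{4/3+o(1)}$.

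The theorem also concerns chains that make no global move. If an initial law $\alpha$ is invariant under spin reversal, then $\alpha P_\beta^t=\alpha(G_{\Gamma_0}P_\beta G_{\Gamma_0})^t$. So \eqref{eq:fast} bounds the mixing time of $P_\beta$ itself from a uniformly random start. The proof of \eqref{eq:slow} applies equally to $P_\beta$ restricted to nonnegative magnetisation. For large $\beta$ and even $n$, this confirms the worst-case slowdown expected in \cite{GS}.

The lower bound comes from two parallel flat interfaces. Moving one of them by a layer creates a step of size $n^{d-2}$, and no symmetry changes the distance between them.

For the upper bound, after time $\exp\{Cm^{d-1}\}$ the chain is in equilibrium in cubes of side $m$, so its interfaces have density about $1/m$ at most. We translate the configuration by one unit behind a front that sweeps the torus. The front has a cost only where it cuts an interface, for a total of about $n^{d-1}/m$. The two costs balance at $m=n^{1-1/d}$, and the law of the chain is then almost translation invariant. It is also positively associated, so a phase that appears in one place appears everywhere at once with a probability that is not too small. This is analogous to the instability of nonconstant equilibria of scalar reaction--diffusion equations on convex domains \cite{CH,Matano}.

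We expect $d-2$ to be the correct exponent at large fixed $\beta$, as \eqref{eq:zero} suggests, but we do not prove this.

Section \ref{sec:proofs} bounds the averaged spectral gap from above and below, and then converts these bounds into mixing times.

\section{Proofs of the main result}\label{sec:proofs}

Distances and diameters are in the $\ell^\infty$ metric. We write $B_R(x)$ for the cube of radius $R$ about $x$, and $\partial B_R(x)$ for the sites at distance exactly $R$ from $x$. A \emph{box} is a product of cyclic intervals, each of which may be the whole cycle. Constants $c,C$ may depend on $d$ and $\beta$, whereas $c_d,C_d$ depend only on $d$; all may change from line to line. Except in Section \ref{subsec:zero}, $\beta>\beta_c$ is fixed and $n$ is large.

We use the isoperimetric inequality \cite{BL}. If $S$ contains at most half the sites of a discrete cube or torus of dimension $D\ge2$, and $e(S)$ edges of that graph leave $S$, then
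\begin{equation}\label{eq:iso}
 |S|\le C_D\,e(S)^{D/(D-1)}.
\end{equation}

\subsection{Invariant functions; bottlenecks and block updates}

Let $\mathcal E(f,g)=\langle f,(I-P_\beta)g\rangle_\pi$. Let $\gap_\Gamma$ be the infimum of $\mathcal E(f,f)/\Var_\pi(f)$ over nonconstant $\Gamma$-invariant $f$. The kernel $P_\beta$ is positive semidefinite, and $G_\Gamma$ is an orthogonal projection commuting with it. Diagonalising them together shows that both averaged kernels are positive semidefinite, with
\begin{equation}\label{eq:gaps}
 \gap(G_\Gamma P_\beta G_\Gamma)=2\gap\big(\tfrac12(P_\beta+G_\Gamma)\big)=\gap_\Gamma,
 \qquad \gap_{\Gamma_0}\le\gap_\Gamma\le\gap_{\Gmax}.
\end{equation}

For a set $A$ of configurations, let $\partial A$ consist of those $\sigma\in A$ with $\sigma^x\notin A$ for some $x$. Testing with the indicator of the union of the $\Gmax$-images of $A$ gives
\begin{equation}\label{eq:bottleneck}
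 \gap_{\Gmax}\le2|\Gmax|\frac{\pi(\partial A)}{\pi(A)}
 \qquad\text{whenever }0<|\Gmax|\,\pi(A)\le\tfrac12.
\end{equation}

For $X\subseteq\T$, let $E_Xf=\pi(f\mid\sigma_{X^c})$, and put
\[
 \|\nabla f\|=\sum_{x\in\T}\sum_\sigma\pi(\sigma)|f(\sigma)-f(\sigma^x)|.
\]
The cutwidth $\cw(X)$ is the minimum, over orderings of $X$, of the largest number of edges between an initial segment and the rest of $X$. The next lemma is an $\ell^1$ form of the bound in \cite{BKMP}.

\begin{lemma}\label{lem:block}
For all $X$ and $f$, we have $\pi|f-E_Xf|\le e^{4\beta\cw(X)}\|\nabla f\|$.
\end{lemma}

\begin{proof}
Take $\sigma,\sigma'$ with law $\pi$, equal off $X$ and conditionally independent on $X$. The left side is at most $\E|f(\sigma)-f(\sigma')|$. Exchange the spins of $\sigma$ and $\sigma'$ one site at a time, in an optimal order $x_1,x_2,\ldots$. The first $j-1$ exchanges define a bijection of pairs that changes their probability by a factor of at most $e^{4\beta\cw(X)}$. Hence the $j$th exchange contributes at most $e^{4\beta\cw(X)}\sum_\sigma\pi(\sigma)|f(\sigma)-f(\sigma^{x_j})|$. Sum over $j$.
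\end{proof}

\subsection{The random-cluster representation}

Given $\sigma\sim\pi$, declare each unbroken edge open with probability $p=1-e^{-2\beta}$, independently, and close all other edges. Let $\omega$ be the resulting edge configuration, $\PP$ the law of $(\sigma,\omega)$, and $\phi$ the law of $\omega$. We use the following standard facts \cite{Grimmett}. The measure $\phi$ is the random-cluster measure with parameters $(p,2)$. Given $\omega$, its clusters carry independent uniform spins. Conditional laws of $\phi$ are stochastically increasing in the conditioning. Under any boundary condition, and given all other edges, an edge is closed with probability in $[e^{-2\beta},2e^{-2\beta}]$.

Call a site $x$ \emph{good} if the restriction of $\omega$ to $B_{5r}(x)$ has a cluster touching all $2d$ faces, and all its other clusters have diameter less than $r$. Otherwise $x$ is \emph{bad}. For good $x$, that cluster is the \emph{giant} at $x$, and its spin is the \emph{label} $\lambda(x)$. The giants at two adjacent good sites intersect, so their labels agree.

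We need two published estimates, valid for $d\ge3$ and $\beta>\beta_c$.
\begin{enumerate}
\item[(F1)] Under the random-cluster measure on $B_{10r}(x)$ with any boundary condition, $x$ is bad with probability at most $Ce^{-cr}$. This is Pisztora's coarse-graining estimate \cite{Pisztora}, which holds for all $\beta>\beta_c$ by Bodineau \cite{Bodineau}.
\item[(F2)] The probabilities that an edge at $x$ is open under the wired and free measures on $B_r(x)$ differ by at most $Ce^{-cr}$. This is due to Duminil-Copin, Goswami and Raoufi \cite{DGR}.
\end{enumerate}
Fix $r=\lceil C\log n\rceil$ so that both bounds are at most $n^{-20d}$.

Let $U$ be a union of at most $d$ boxes. Define
\[
 \rho(x)=\dist(x,U^c)\quad(x\in U),\qquad \rho(x)=1-\dist(x,U)\quad(x\notin U).
\]
This function is $1$-Lipschitz, and each level $\{\rho=j\}$ is a union of at most $C_d$ boxes. We will twice use the following count.
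\begin{enumerate}
\item[(F3)] Suppose that level $j$ has at most $k$ bad sites, and restrict $\omega$ to any set of sites containing $\{|\rho-j|\le5r\}$. Then at most $C_d(k+1)$ clusters of diameter at least $2r$ meet level $j$.
\end{enumerate}
Indeed, if such a cluster contains a good site $x$ of the level, it contains the giant at $x$. It then contains the giants at all sites connected to $x$ through good sites of the level. The good sites of the level form at most $C_d+2dk$ components, which proves (F3).

The next lemma adapts Alexander's passage from weak mixing to ratio weak mixing \cite{Alexander}.

\begin{lemma}\label{lem:ratio}
Let $\mathcal A_1$ and $\mathcal A_2$ depend on the edges inside $\{\rho\ge19r\}$ and $\{\rho\le-19r\}$, respectively. Then
\[
 C^{-1}\phi(\mathcal A_1)\phi(\mathcal A_2)\le\phi(\mathcal A_1\cap\mathcal A_2)\le C\phi(\mathcal A_1)\phi(\mathcal A_2).
\]
\end{lemma}

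\begin{proof}
Write $\alpha_1,\alpha_2$ for configurations on these two edge sets, and $\zeta$ for a configuration on the edges inside $\{|\rho|\le6r\}$. Let $\psi$ be the law of $\zeta$ given that $\alpha_1,\alpha_2$ are all open. By a monotone coupling and (F2), every law $\phi(\zeta\in\cdot\mid\alpha_1,\alpha_2)$ is within total variation $dNn^{-20d}$ of $\psi$. By (F1), level $0$ is entirely good with $\psi$-probability $1-o(1)$.

Fix $\alpha_1,\alpha_1',\alpha_2,\alpha_2'$. We can therefore choose $\zeta$ such that level $0$ is entirely good and the conditional probabilities of $\zeta$ given the four pairs all lie in $[\psi(\zeta)/2,2\psi(\zeta)]$. By (F3), at most $C_d$ clusters of $\zeta$ meet both levels $\pm6r$. After contracting the clusters of $\zeta$, the edges on the two sides form graphs with at most $C_d$ common vertices. So the number of clusters of $\omega$ is a sum of a function of each side, up to an error $C_d$. Hence $\phi(\alpha_1,\zeta,\alpha_2)$ is a function of $\alpha_1$ times a function of $\alpha_2$, up to a bounded factor. Dividing by the conditional probabilities of $\zeta$ gives
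\[
 \phi(\alpha_1,\alpha_2)\phi(\alpha_1',\alpha_2')\le C\phi(\alpha_1,\alpha_2')\phi(\alpha_1',\alpha_2).
\]
Exchanging $\alpha_2$ and $\alpha_2'$ gives the reverse inequality. Sum over $\alpha_1',\alpha_2'$, and then over $\alpha_i\in\mathcal A_i$.
\end{proof}

\subsection{An upper bound on the averaged spectral gap}\label{subsec:slow}

\begin{prop}\label{prop:slow}
For $\beta\ge\beta_0(d)$ and large even $n$, we have $\gap_{\Gmax}\le\exp\{-c_d\beta n^{d-2}\}$.
\end{prop}

Throughout this subsection $n$ is even and $\beta$ is sufficiently large. Call the last coordinate vertical. There are $n$ horizontal \emph{layers} and $M=n^{d-1}$ vertical \emph{columns}. Let $\chi_z$ be the sign of the spin sum in layer $z$, with ties counted as $+1$. Let $a_v$ be the average spin in column $v$. Define
\[
 \Psi=\sum_v\big(|a_v|-\tfrac12\big)_+,\qquad g=e^{-100\beta\Psi},\qquad \mu=\frac{g\,\pi}{\pi(g)}.
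\]
For a small constant $\eta=\eta(d)$ chosen below, our bottleneck set is
\[
 A=\Big\{\sigma:\ \Big|\sum_z\chi_z\Big|\le\frac n8,\quad\Psi\le\eta n^{d-2}\Big\}.
\]
The weight $g$ forces both phases to appear. Since it is a product over columns, it preserves reflection positivity in the horizontal directions.

\begin{lemma}\label{lem:peierls}
There is $c_1=c_1(d)>0$ such that every set $F$ of horizontal edges satisfies
\[
 \mu(\text{all edges of $F$ are broken})\le e^{-c_1\beta|F|}.
\]
\end{lemma}

\begin{proof}
Put $a=2^{2-d}$ and $h=6/a$. Call a layer \emph{dense} if it has at least $aM$ broken horizontal edges. Fix all spins outside a slab of $h$ consecutive layers, and consider a configuration with a dense layer in the slab.

Suppose some layer of the slab has at most $aM/2$ broken horizontal edges. Copy the layer with the fewest onto every layer of the slab. No column gains broken vertical edges, so $b$ falls by at least $aM/2$. If there is no such layer, the slab has at least $3M$ broken horizontal edges, and making it all plus lowers $b$ by at least $M$. Either change alters $\Psi$ by at most $2hM/n$. Hence the conditional $\mu$-probability of a dense layer in the slab is at most
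\[
 2^{hM}\exp\{-\beta aM+200\beta hM/n\}\le e^{-\beta aM/2}.
\]
Any set $S$ of layers contains at least $|S|/(2h)$ layers at mutual distance at least $h$. Conditioning successively, we obtain
\begin{equation}\label{eq:dense}
 \mu(\text{all layers in $S$ are dense})\le e^{-\beta aM|S|/(4h)}.
\end{equation}

Regard the columns as the spins of a system on $(\mathbb Z/n\mathbb Z)^{d-1}$. Given two opposite coordinate hyperplanes, the two halves are independent and have mirror-image laws. So $\mu$ is reflection positive through sites. The chessboard estimate \cite{FILS,Biskup} then states that events $\mathcal A_i$ attached to distinct unit cubes of this torus satisfy
\[
 \mu\Big(\bigcap_i\mathcal A_i\Big)\le\prod_i\mu(\mathcal A_i^*)^{1/M},
\]
where $\mathcal A^*$ is the intersection of the reflected copies of $\mathcal A$ in all $M$ unit cubes.

Keep at least $|F|/(d-1)$ edges of $F$ that have a common direction $e_i$. Attach those between columns $v$ and $v+e_i$ to the cube $v+\{0,1\}^{d-1}$, and let $\mathcal A_v$ be the event that they are broken. Each edge has $aM$ reflected copies, so $\mathcal A_v^*$ makes the layer of each of these edges dense. Now \eqref{eq:dense} proves the lemma with $c_1=a/(4h(d-1))$.
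\end{proof}

Call two horizontal edges of one layer adjacent if they have endpoints within distance $1$. A \emph{contour} is a connected component of broken horizontal edges. It is \emph{short} if it has at most $\ell=\lceil\log n\rceil$ edges, and \emph{long} otherwise. Let $L$ be the total number of edges in long contours.

For a short contour $\gamma$, let $Q_\gamma$ be the smallest box of its layer containing its endpoints, so that $|Q_\gamma|\le(3|\gamma|)^d$. A site is \emph{covered} if it lies in some $Q_\gamma$. Since $\gamma$ meets each unit square of the layer in an even number of edges, and $d-1\ge2$, it is the edge boundary of a subset of $Q_\gamma$. Reversing these subsets erases the short contours and changes only covered spins. Apply \eqref{eq:iso} to each layer of the result. It follows that $\sigma$ is constant in each layer, apart from the covered sites and a set of \emph{exceptional} sites, whose total number is at most
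\begin{equation}\label{eq:exceptional}
 C_dL^{(d-1)/(d-2)}.
\end{equation}

\begin{lemma}\label{lem:contours}
For every $t\ge0$, every set $Y$ of sites and every $j\ge1$,
\begin{align}
 \mu(L\ge t)&\le2e^{-c_1\beta t/2},\label{eq:long}\\
 \mu(\text{at least $|Y|/100$ sites of $Y$ are covered})&\le\exp\{-c_d|Y|/\ell^d\},\label{eq:covered}\\
 \mu(\text{a path of covered sites crosses a slab of $j$ layers})&\le N2^{-j}.\label{eq:chain}
\end{align}
\end{lemma}

\begin{proof}
Distinct contours are disjoint, and at most $C_d^k$ possible contours of size $k$ contain a given edge. Expanding a product over contours and using Lemma \ref{lem:peierls} gives
\[
 \mu(e^{c_1\beta L/2})\le\exp\Big\{dN\sum_{k>\ell}\big(C_de^{-c_1\beta/2}\big)^k\Big\}\le2.
\]
This proves \eqref{eq:long}. For large $\beta$ we also have, for every site $x$,
\begin{equation}\label{eq:smallsum}
 \sum_{\gamma\text{ short}:\,x\in Q_\gamma}3^d|Q_\gamma|e^{-c_1\beta|\gamma|}\le\frac1{400}.
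\end{equation}
Let $Z=\sum|Y\cap Q_\gamma|$, summed over the short contours present, and let $\vartheta=(3\ell)^{-d}$. Since $e^y-1\le2y$ on $[0,1]$, the same expansion gives $\mu(e^{\vartheta Z})\le e^{\vartheta|Y|/200}$. Markov's inequality proves \eqref{eq:covered}.

The event in \eqref{eq:chain} yields a sequence of $j$ distinct short contours whose consecutive boxes are within distance $1$. At most $3^d|Q_\gamma|$ sites lie within distance $1$ of $Q_\gamma$. Summing over the sequence with \eqref{eq:smallsum} bounds the probability by $N400^{-j}$.
\end{proof}

The next lemma shows that placing the two interfaces opposite each other costs at most a polynomial factor.

\begin{lemma}\label{lem:mass}
We have $cn^{-2}\pi(g)\le\pi(A)\le n^{-10d}$.
\end{lemma}

\begin{proof}
Call $x$ \emph{trapped} if no open path joins it to $\partial B_r(x)$. Let $\mathcal G$ be the event that all sites are good and every axis-parallel line has at most $n/100$ trapped sites. The measure $\phi$ dominates Bernoulli percolation with parameter $1-2e^{-2\beta}$. Under the latter, a site is trapped with probability at most $1/200$, independently for sites at mutual distance more than $2r$. Split each line into $\mathcal O(r)$ such classes, each of size at least $cn/r$, and apply Hoeffding's inequality. With (F1), this gives $\phi(\mathcal G^c)\le n^{-10d}$. On $\mathcal G$ all untrapped sites lie in one cluster, so $\chi$ is constant. This proves the upper bound.

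Put $u=\lceil\sqrt n\,\rceil$. Let $D_z$ be the event that no open path crosses the slab $\{|x_d-z|\le u\}$ vertically, and let $q=\phi(D_z)$. Closing one layer of vertical edges shows that $q\ge e^{-2\beta M}$. Lemma \ref{lem:ratio}, with $U$ a slab, gives
\begin{equation}\label{eq:two}
 cq^2\le\phi(D_z\cap D_{z'})\le Cq^2\qquad\text{if }\dist(z,z')\ge n/10.
\end{equation}

The sites at distance more than $2u$ from layers $0$ and $n/2$ form two slabs of equal thickness. Let $\mathcal G'$ be defined as $\mathcal G$, but considering only sites of these slabs. Lemma \ref{lem:ratio}, with $U$ a union of two slabs, gives $\phi(\mathcal G'\mid D_0\cap D_{n/2})=1-o(1)$. On $\mathcal G'\cap D_0\cap D_{n/2}$, the untrapped sites of each slab lie in one cluster, and the two clusters are distinct. With probability $1/2$ they have opposite spins. In that case $|\sum_z\chi_z|\le8u+2$ and every column sum is at most $8u+2+n/50$ in absolute value. So $\sigma\in A$ and $\Psi=0$. Therefore
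\begin{equation}\label{eq:masslower}
 \min\{\pi(A),\pi(g)\}\ge cq^2\ge ce^{-4\beta M}.
\end{equation}

It remains to prove $\pi(g)\le Cn^2q^2$. Let $\mathcal S$ be the set of configurations with the following properties:
\begin{enumerate}
\item[(i)] $\Psi\le M/10$;
\item[(ii)] at most two pairs of adjacent layers are joined by $0.9M$ or more broken edges;
\item[(iii)] $L=0$, and each layer has fewer than $M/100$ covered sites;
\item[(iv)] no path of covered sites crosses a slab of $u$ layers.
\end{enumerate}
By \eqref{eq:masslower}, $\mu\le Ce^{4\beta M}g\,\pi$. Thus (i) fails with $\mu$-probability at most $Ce^{-6\beta M}$. Broken edges are closed, so (ii) fails with $\mu$-probability at most
\[
 Ce^{4\beta M}n^3\big[2^M(2e^{-2\beta})^{0.9M}\big]^3=o(1).
\]
Lemma \ref{lem:contours} controls (iii) and (iv), since $L>0$ implies $L>\ell$. Hence $\mu(\mathcal S)\ge1/2$, and $g\le1$ gives $\pi(g)\le2\pi(\mathcal S)$.

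On $\mathcal S$, all uncovered spins of layer $z$ equal $\chi_z$. By (i) and (iii), $|\sum_z\chi_z|\le0.62n$, so each sign occupies at least $0.19n$ layers. By (ii), $\chi$ changes sign exactly twice, at heights $z,z'$ with $\dist(z,z')\ge n/10$. An open path has constant spin. If it crossed the slab at $z$ or $z'$, it would cross half of that slab through covered sites, contrary to (iv). Thus $\mathcal S$ implies $D_z\cap D_{z'}$ for some such pair, and \eqref{eq:two} gives $\pi(\mathcal S)\le Cn^2q^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Let $\varepsilon=\varepsilon(d)$ be small, and set $\eta=c_1\varepsilon/400$ and $k=\eta n^{d-2}$. Suppose that $\sigma\in A$ satisfies three conditions: $L\le\varepsilon n^{d-2}$; every layer has fewer than $M/100$ covered sites; and fewer than $k/4$ columns have $n/100$ or more covered sites.

By \eqref{eq:exceptional}, there are at most $C_d\varepsilon^{(d-1)/(d-2)}M$ exceptional sites. For small $\varepsilon$ this is at most $\min\{M/100,\eta M/4\}$. Every layer sum is then at least $0.96M$ in absolute value, so a single flip cannot change $\chi$. A column with fewer than $n/100$ covered sites and $j$ exceptional sites has $|a_v|\le1/8+1/50+2j/n$, and so contributes at most $2j/n$ to $\Psi$. Every other column contributes at most $1/2$. Hence $\Psi\le k/2+k/8$. A flip changes $\Psi$ by at most $2/n$, so $\sigma\notin\partial A$.

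Apply \eqref{eq:long}, and apply \eqref{eq:covered} to each layer and to each union of $\lceil k/4\rceil$ columns. We get
\[
 \mu(\partial A)\le2e^{-200\beta k}+ne^{-c_dM/\ell^d}+\big(Me^{-c_dn/\ell^d}\big)^{\lceil k/4\rceil}\le3e^{-200\beta k}.
\]
Since $g\ge e^{-100\beta k}$ on $A$, Lemma \ref{lem:mass} gives
\begin{equation}\label{eq:conductance}
 \pi(\partial A)\le e^{100\beta k}\pi(g)\mu(\partial A)\le Cn^2e^{-100\beta k}\pi(A).
\end{equation}
The proposition follows from \eqref{eq:bottleneck}.
\end{proof}

The union of the $\Gmax$-images of $A$ has probability $o(1)$, and at least half of its mass has nonnegative magnetisation. Hence \eqref{eq:conductance} also gives a bottleneck for the restricted chain mentioned in Section \ref{sec:intro}.

\subsection{Moving a front across the torus}\label{subsec:front}

We return to arbitrary $\beta>\beta_c$ and arbitrary large $n$. Put
\[
 m=\lceil n^{1-1/d}\rceil,\qquad W=m^{d-1}(\log n)^{2d+1},\qquad K=(40r+1)^d\,|\partial B_{2m}(0)|.
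\]
Let $\QQ$ be a law of pairs $(\sigma^1,\omega^1),(\sigma^2,\omega^2)$ of one of two kinds. Either the two are independent with law $\PP$, or the second has law $\PP$ and the first is its translate by a fixed unit vector. A site is \emph{regular} if it is good for both and its two labels agree. Adjacent regular sites have the same label, which we again denote by $\lambda$.

The following lemma glues the two configurations along the boundary of $U$, at a cost that depends only on the number of irregular sites nearby.

\begin{lemma}\label{lem:glue}
Let $U$ be a union of at most $d$ boxes, and put $I=\{\rho\ge40r\}$ and $O=\{\rho\le-40r\}$. For $k\ge1$, let $\mathcal R$ be the event that $\{|\rho|\le40r\}$ has at most $k$ irregular sites. For every spin configuration $\xi$ on $I\cup O$,
\[
 \QQ(\sigma^1_I=\xi_I,\ \sigma^2_O=\xi_O,\ \mathcal R)\le e^{Cr^dk}\,\pi(\sigma_{I\cup O}=\xi).
\]
\end{lemma}

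\begin{proof}
The cases $U=\emptyset$ and $U=\T$, where $\rho=\mp\infty$, are trivial. Let $F_1$ and $F_2$ be the edges inside $\{\rho\ge20r\}$ and $\{\rho\le-20r\}$. Call all other edges \emph{buffer edges}. Fix configurations $\alpha_i$ on $F_i$. Let $\kappa$ count the clusters of $\alpha_1$ and $\alpha_2$ that meet $I\cup O$ but avoid the levels $\pm20r$. These remain whole clusters in every extension, so their spins are independent and uniform. Hence
\begin{equation}\label{eq:glueupper}
 \QQ(\omega^1_{F_1}=\alpha_1,\ \omega^2_{F_2}=\alpha_2,\ \sigma^1_I=\xi_I,\ \sigma^2_O=\xi_O,\ \mathcal R)
 \le C2^{-\kappa}\phi(\alpha_1)\phi(\alpha_2).
\end{equation}
For the translated pair, this uses translation invariance of $\phi$ and Lemma \ref{lem:ratio}, which applies because a unit translate of $F_1$ lies inside $\{\rho\ge19r\}$.

Suppose the left side of \eqref{eq:glueupper} is positive, and fix one pair in that event. Regularity and labels now refer to this pair. Let $Z$ be the set of buffer edges with an endpoint within distance $r$ of an irregular site, so $|Z|\le Cr^dk$. Let $\omega$ be any extension of $(\alpha_1,\alpha_2)$ in which $Z$ is closed. We claim that sites of $I\cup O$ connected in $\omega$ have the same value of $\xi$.

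Take an open path between two such sites. If it has no buffer edge, the claim is immediate. Otherwise, cut it at its buffer edges. Each remaining nontrivial piece lies in a single $F_i$, so $\sigma^i$ is constant along it. The two ends of an open buffer edge have the same label. Consider a piece from $x$ to $y$ between two buffer edges. If $\dist(x,y)\le r$, then $\lambda(x)=\lambda(y)$ because all of $B_r(x)$ is regular. If $\dist(x,y)>r$, then $x$ and $y$ belong to their own giants in $\omega^i$, so
\[
 \lambda(x)=\sigma^i_x=\sigma^i_y=\lambda(y).
\]
The first and last pieces cover a distance of at least $20r$, so their spins also equal the adjoining labels. This proves the claim.

By (F3) at the levels $\pm30r$, at most $\kappa+Ck$ clusters of $\omega$ meet $I\cup O$. Therefore
\[
 \PP(\omega_{F_1}=\alpha_1,\ \omega_{F_2}=\alpha_2,\ \sigma_{I\cup O}=\xi)
 \ge\phi(\alpha_1,\alpha_2)\,e^{-2\beta|Z|}\,2^{-\kappa-Ck}.
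\]
Compare this with \eqref{eq:glueupper} using Lemma \ref{lem:ratio}, and sum over $\alpha_1,\alpha_2$.
\end{proof}

Call a pair \emph{admissible} if every cube $B_m(y)$ contains at most $2K$ irregular sites.

\begin{prop}\label{prop:sweep}
For both kinds of $\QQ$ and every function $f$,
\[
 \E_\QQ\big[|f(\sigma^1)-f(\sigma^2)|\,;\ \text{admissible}\big]\le e^{CW}\|\nabla f\|.
\]
\end{prop}

\begin{proof}
Split each coordinate cycle into intervals of length between $m$ and $2m$. A \emph{grid} is a choice of one coordinate hyperplane from each interval. There are at most $2^{dn}$ grids, and each divides $\T$ into half-open cells with sides at most $4m$.

For an admissible pair, a slab of thickness $3m$ has at most $CK(n/m)^{d-1}\le Cr^dn^{d-1}$ irregular sites. By averaging within each interval, there is a grid each of whose hyperplanes has at most
\begin{equation}\label{eq:grid}
 Cr^{d+1}n^{d-1}/m\le Cr^{d+1}m^{d-1}
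\end{equation}
irregular sites within distance $50r$. Since $2^{dn}\le e^{CW}$, it suffices to fix a grid and prove the bound on the event $\mathcal R'$ that it has this property.

Order the cells lexicographically. Let $U_t$ be the union of the first $t$ cells, with associated sets $I_t,O_t$. It is a union of at most $d$ boxes, bounded by at most $3d$ grid hyperplanes. On $\mathcal R'$, Lemma \ref{lem:glue} therefore applies with $k=Cr^{d+1}m^{d-1}$, and its factor is at most $e^{CW}$.

We have $I_t\subseteq I_{t+1}$ and $O_{t+1}\subseteq O_t$. The set $X_t=\T\setminus(I_t\cup O_{t+1})$ lies in the union of one cell and at most $6d$ slabs of thickness $101r$. To bound its cutwidth, choose coordinates in $\{0,\ldots,n-1\}^d$ so that each of these slabs avoids the seam parallel to it. Order the sites by their coordinate sum. Each value of the sum occurs at most $C(m^{d-1}+rn^{d-2})$ times in $X_t$, and the same bound holds for the number of edges of $X_t$ that cross a seam. Hence $\cw(X_t)\le Cm^{d-1}$.

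Define
\begin{align*}
 f_t&=\pi\big(f\mid\sigma_{I_t}=\sigma^1_{I_t},\ \sigma_{O_t}=\sigma^2_{O_t}\big),\\
 f_t'&=\pi\big(f\mid\sigma_{I_t}=\sigma^1_{I_t},\ \sigma_{O_{t+1}}=\sigma^2_{O_{t+1}}\big).
\end{align*}
The first $f_t$ is $f(\sigma^2)$ and the last is $f(\sigma^1)$. Lemma \ref{lem:glue}, Jensen's inequality and Lemma \ref{lem:block} give
\[
 \E_\QQ\big[|f_t-f_t'|+|f_{t+1}-f_t'|\,;\ \mathcal R'\big]
 \le2e^{CW}\pi|f-E_{X_t}f|\le e^{C'W}\|\nabla f\|.
\]
Sum over the at most $N$ values of $t$.
\end{proof}

\subsection{A lower bound on the averaged spectral gap}\label{subsec:fast}

Put $s=\lceil n^{1-5/(4d)}\rceil$. Call $y$ \emph{pure} if all sites of $B_s(y)$ are good. The next lemma holds for arbitrary boundary spins. Its second part is a De Giorgi iteration, in the manner of the minimal section argument of \cite{BIV}.

\begin{lemma}\label{lem:local}
Condition $\PP$ on any spin configuration outside $\Lambda=B_{3m}(0)$. Uniformly in this configuration:
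\begin{enumerate}
\item[(a)] with probability at least $1-e^{-m^{d-1}}$, the cube $B_m(0)$ has at most $K$ bad sites;
\item[(b)] the expected fraction of pure sites in $B_{\lfloor m/2\rfloor}(0)$ is $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The edges meeting $\Lambda$ follow the wired random-cluster measure, conditioned on having no open path between plus and minus sites outside $\Lambda$. Fix $B_R(y)\subseteq B_{2m}(0)$ and reveal those edges that are not inside $B_R(y)$. Suppose that they join at most $k$ sites of $\partial B_R(y)$ to the minus boundary. Closing all remaining edges at these sites ensures the required disconnection. Thus the remaining edges follow a random-cluster measure conditioned on an event of probability at least $e^{-4d\beta k}$.

If $B_{R-10r}(y)$ has more than $(40r+1)^dk$ bad sites, then $k+1$ of them have disjoint cubes of radius $10r$. By (F1) and a union bound, the conditional probability of this is at most
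\begin{equation}\label{eq:fewbad}
 e^{4d\beta k}\big(Nn^{-20d}\big)^{k+1}\le n^{-10d}e^{-k}.
\end{equation}
Taking $y=0$, $R=2m$ and $k=|\partial B_{2m}(0)|$ proves (a).

Let $V^\pm$ be the set of sites that are bad or have label $\pm$. A site of $B_m(0)$ joined to the minus boundary belongs to $V^-$. Apply \eqref{eq:fewbad} with the smallest allowed $k$, and likewise with the signs exchanged. With probability $1-o(1)$, for both signs, all $y\in B_{\lfloor m/2\rfloor}(0)$ and all $s\le R\le2s$,
\begin{equation}\label{eq:section}
 \#\{\text{bad sites in }B_{R-10r}(y)\}\le(40r+1)^d\,|V^\pm\cap\partial B_R(y)|.
\end{equation}
Assume \eqref{eq:section} and the event in (a). The number of bad sites in $B_{2s}(y)$, averaged over $y$, is at most $Cr^ds^d/m\le Cr^dn^{-1/(4d)}s^{d-1}$. So for all but a fraction $o(1)$ of the $y$, it is at most $n^{-1/(8d)}s^{d-1}$. We show that every such $y$ is pure.

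One label, say minus, occupies at most half of $B_{2s}(y)$. Every edge of this cube leaving the set with that label ends at a bad site. With $v(R)=|V^-\cap B_R(y)|$, inequality \eqref{eq:iso} gives
\begin{equation}\label{eq:startiteration}
 v(2s)\le Cn^{-1/(8d)}s^d.
\end{equation}
Put $h=\lfloor s/(\log n)^2\rfloor$ and let $s+h\le R\le2s$. Some sphere about $y$ with radius in $(R-h/2,R]$ has at most $3v(R)/h$ sites of $V^-$. By \eqref{eq:section}, $B_{R-h}(y)$ has at most $Cr^dv(R)/h$ bad sites. Every edge leaving $V^-$ has a bad endpoint, and $V^-$ fills less than half of $B_{R-h}(y)$. So \eqref{eq:iso} gives
\[
 v(R-h)\le C\big(r^dv(R)/h\big)^{d/(d-1)}\le v(R)/2.
\]
The last step holds because $r^{d^2}v(R)/h^d\to0$, by \eqref{eq:startiteration}. After $\lfloor(\log n)^2\rfloor$ iterations we obtain $v(s)=0$.
\end{proof}

\begin{prop}\label{prop:fast}
For $\beta>\beta_c$ and large $n$, we have $\gap_{\Gamma_0}\ge e^{-CW}$.
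\end{prop}

\begin{proof}
Let $S_t=e^{t(P_\beta-I)}$ and $t_*=e^{C_*W}$, where $C_*$ is a sufficiently large constant. Fix an arbitrary initial configuration $\sigma_0$.

\emph{Step 1: local stationarity.} We use entropy dissipation as in \cite{LMRRW}. The entropy of $S_t(\sigma_0,\cdot)$ relative to $\pi$ starts at $\log(1/\pi(\sigma_0))\le CN$. It decreases at rate $\mathcal E(f,\log f)$, where $f$ is the density. Hence there is $t\in(0,t_*]$ at which $\nu=S_t(\sigma_0,\cdot)=f\pi$ satisfies $\mathcal E(f,\log f)\le CN/t_*$. Now use
\[
 (a-a')(\log a-\log a')\ge\frac{(a-a')^2}{a+a'},
\]
the Cauchy--Schwarz inequality, and $P_\beta(\sigma,\sigma^x)\ge c/N$. They give
\begin{equation}\label{eq:stationary}
 \|\nabla f\|\le CN^{3/2}t_*^{-1/2}\le e^{-C_*W/3}.
\end{equation}

Let $\tilde\nu(\sigma,\omega)=f(\sigma)\PP(\sigma,\omega)$. A cube $\Lambda$ of radius $3m$ has cutwidth at most $Cm^{d-1}$. So Lemma \ref{lem:block} and \eqref{eq:stationary} give, for every event $\mathcal A$,
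\begin{equation}\label{eq:dlr}
 \tilde\nu(\mathcal A)\le\E[\ind_{\mathcal A}E_\Lambda f]+e^{-W}.
\end{equation}
The first term is the probability of $\mathcal A$ under a mixture of the laws $\PP(\cdot\mid\sigma_{\Lambda^c})$. Call $\omega$ \emph{tame} if every cube $B_m(y)$ has at most $K$ bad sites. By Lemma \ref{lem:local} and \eqref{eq:dlr},
\begin{equation}\label{eq:tame}
 \tilde\nu(\text{not tame})\le2Ne^{-m^{d-1}},\qquad
 \tilde\nu(y_0\text{ is pure})\ge\tfrac12\quad\text{for some }y_0.
\end{equation}

\emph{Step 2: translation invariance.} Let $\tau$ be a unit translation. Adjacent good sites have equal labels, so a tame configuration and its translate form an admissible pair. Proposition \ref{prop:sweep} gives
\[
 \pi\big((f-f\circ\tau)_+\big)\le e^{CW}\|\nabla f\|+\tilde\nu(\text{not tame})\le n^{-2}.
\]
The left side is the total-variation distance between $\nu$ and its unit translate. Hence every translate of $\nu$ is within distance $d/n$ of $\nu$.

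\emph{Step 3: one phase everywhere.} Let $\mathcal A_y^\pm$ be the event that, for every $x\in B_s(y)$, the cube $B_{5r}(x)$ contains an open path of diameter at least $r$ with spins $\pm1$. If $y_0$ is pure, then $\mathcal A_{y_0}^+$ or $\mathcal A_{y_0}^-$ occurs. One of the two has probability at least $1/4$. The cases are symmetric, so suppose it is $\mathcal A_{y_0}^+$. By Step 2, $\tilde\nu(\mathcal A_y^+)\ge1/5$ for every $y$.

Harris' theorem \cite{Harris} states that a monotone continuous-time chain on a finite partially ordered set preserves positive association, provided that it jumps only between comparable states. For $S_t$, the rate of a flip to plus increases with the neighbouring spins, and the rate of a flip to minus decreases. So the theorem applies, and $\nu$ is positively associated.

Generate $\omega$ from $\sigma\sim\nu$ using independent Bernoulli$(p)$ edge variables. The spins and these variables are jointly associated, and $\mathcal A_y^+$ is increasing in both. Covering $\T$ by $C(n/s)^d\le Cn^{5/4}$ cubes $B_s(y)$, we obtain
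\[
 \tilde\nu\Big(\bigcap_y\mathcal A_y^+\Big)\ge5^{-Cn^{5/4}}.
\]
On this intersection every good site has label plus. Let $\mathcal P$ be the event that $\omega$ is tame and every good site has label plus. Since $m^{d-1}\ge n^{4/3}$, the first bound in \eqref{eq:tame} gives
\[
 \tilde\nu(\mathcal P)\ge\theta:=e^{-C'n^{5/4}}.
\]

\emph{Step 4: minorisation.} By (F1), all sites are good with $\PP$-probability $1-o(1)$. So $\PP(\mathcal P)\ge1/3$, and $\mathcal P$ together with its spin reversal has probability $1-o(1)$. Any two configurations in $\mathcal P$ form an admissible pair. Put $\bar f=\E[f\mid\mathcal P]\ge\theta$. Proposition \ref{prop:sweep}, for independent pairs, gives
\[
 \E\big[|f-\bar f|\,;\mathcal P\big]\le3e^{CW}\|\nabla f\|=o(\theta).
\]
Thus $\PP(\mathcal P,\ f<\theta/2)=o(1)$. Writing $G=G_{\Gamma_0}$, we conclude that $Gf\ge\theta/4$ on a set $B$ with $\pi(B)\ge3/4$. Since $G$ commutes with $S_t$,
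\[
 (S_{t_*}G)(\sigma_0,\cdot)=(\nu G)S_{t_*-t}\ge\frac\theta4\,(\ind_B\pi)S_{t_*-t}.
\]
The measure $(\ind_B\pi)S_{t_*-t}$ is at most $\pi$ and has mass at least $3/4$. Two such measures, for different initial states, have common mass at least $1/2$. Hence any two rows of $S_{t_*}G$ are within total variation $1-\theta/8$.

Apply this contraction to the oscillation of a nonconstant even eigenfunction of $P_\beta$ with eigenvalue $1-\gap_{\Gamma_0}$. We get $\exp\{-t_*\gap_{\Gamma_0}\}\le1-\theta/8$, and so $\gap_{\Gamma_0}\ge\theta/(8t_*)$.
\end{proof}

\subsection{The averaged spectral gap as the temperature tends to zero}\label{subsec:zero}

\begin{prop}\label{prop:zero}
For fixed $n\ge n_1(d)$ and all sufficiently large $\beta$,
\[
 \frac{e^{-C_d\beta n^{d-2}}}{2N4^N}\le\gap_{\Gamma_0}\le\gap_{\Gmax}\le2^{N+1}|\Gmax|\,e^{-c_d\beta n^{d-2}}.
\]
\end{prop}

\begin{proof}
In lexicographic order, an initial segment of a layer is joined to the rest of that layer by at most $w=C_dn^{d-2}$ edges. Put $h=2w+2d$. We claim that every $\sigma$ can be joined to a constant configuration by single flips along which $b\le b(\sigma)+h$. By induction on $b(\sigma)$, we may assume that no configuration with smaller $b$ is reachable in this way.

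Take two adjacent layers. Let $\sigma_j$ be obtained by copying the first $j$ spins of one onto the other, and let $\sigma_j'$ be obtained by copying in the opposite direction. Neither operation increases the number of broken vertical edges. Counting horizontal edges gives
\[
 b(\sigma_j)+b(\sigma_j')\le2b(\sigma)+2w.
\]
Suppose that both values are at most $b(\sigma)+2w$ up to step $j-1$. Then both configurations at step $j$ are reachable. So both values are at least $b(\sigma)$, and hence at most $b(\sigma)+2w$. At the last step the term $2w$ is absent, and both values equal $b(\sigma)$.

Thus any layer can be copied onto its neighbour without changing $b$ or the reachable set. Repeating this makes the configuration independent of the last coordinate. Treating the other coordinates in turn proves the claim.

Choose these paths self-avoiding. Each has at most $2^N$ steps, and each step of the path from $\sigma$ has stationary flow at least $\pi(\sigma)e^{-2\beta h}/(2N)$. An even function $f$ takes the same value $f_0$ at the two constant configurations. By Cauchy--Schwarz,
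\[
 \Var_\pi(f)\le\sum_\sigma\pi(\sigma)(f(\sigma)-f_0)^2\le2N4^Ne^{2\beta h}\,\mathcal E(f,f).
\]
This is the first inequality.

For the last, let $\sigma_*$ be plus on $\lfloor n/2\rfloor$ consecutive layers and minus elsewhere, so $b(\sigma_*)=2M$. Let $A$ consist of the configurations that differ from $\sigma_*$ on at most $\varepsilon M$ sites of each layer, with $\varepsilon=\varepsilon(d)$ small. Suppose $\sigma\in A$ has $q_\pm$ constant columns of sign $\pm$. Then $q_\pm\le\varepsilon M$. By \eqref{eq:iso}, each layer in which $\sigma_*$ has the opposite sign contains at least
\[
 c_d\,q_\pm^{(d-2)/(d-1)}\ge12q_\pm/n
\]
broken edges. So the number $b_{\mathrm h}$ of broken horizontal edges is at least $4(q_++q_-)$, and
\[
 b(\sigma)\ge2(M-q_+-q_-)+b_{\mathrm h}\ge2M+b_{\mathrm h}/2.
\]
On $\partial A$, some layer differs from $\sigma_*$ on exactly $\lfloor\varepsilon M\rfloor$ sites, so $b_{\mathrm h}\ge c_dn^{d-2}$. Hence $\pi(\partial A)\le2^Ne^{-c_d\beta n^{d-2}}\pi(\sigma_*)$. Also $\pi(A)\to0$ as $\beta\to\infty$. Apply \eqref{eq:bottleneck}.
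\end{proof}

\subsection{From spectral gaps to mixing times}

An irreducible $\pi$-reversible kernel $T$ with nonnegative spectrum satisfies \cite[Chapter 12]{LPW}
\begin{equation}\label{eq:mix}
 \Big(\frac1{\gap(T)}-1\Big)\log2\le\tmix(T)\le\Big\lceil\frac1{\gap(T)}\log\frac4{\min_\sigma\pi(\sigma)}\Big\rceil.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both averaged kernels are irreducible, since each dominates a positive multiple of $P_\beta$. By \eqref{eq:gaps}, their gaps lie between $\frac12\gap_{\Gamma_0}$ and $\gap_{\Gmax}$. Moreover,
\[
 \log\frac1{\min_\sigma\pi(\sigma)}\le N(\log2+2d\beta).
\]
With \eqref{eq:mix}, Proposition \ref{prop:slow} gives \eqref{eq:slow}. Since $(d-1)(1-1/d)=d-2+1/d$, Proposition \ref{prop:fast} gives \eqref{eq:fast}. Proposition \ref{prop:zero} gives \eqref{eq:zero}.
\end{proof}

\begingroup
\small
\raggedright
\endgroup
\end{document}
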